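\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\qed{\hspace*{\fill} $\Box$\par\medskip}
\newcommand{\tuple}[1]{{\langle{#1}\rangle}}

\begin{document}

\title{Compression Complexity with Unseen Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fenner and Fortnow showed that one compression program of size about $m$ optimally compresses every string of Kolmogorov complexity at most $m$. They asked what happens to this result for conditional complexity $C(x|y)$ when the compressor cannot see $y$.

We answer this for deterministic compressors whose output must decompress to $x$ under every $y$ of length $n$ with $C(x|y)\le m$. For all $n$ and $m$ above a fixed constant, the best worst-case output length is
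\[ m+\tfrac23\,n\pm O(1). \]
The lower bound holds for compressors of every size. The upper bound is attained with size $n+m+O(\log n)$. If $m$ exceeds a constant multiple of $\log \ell$, some string of length $\ell$ that satisfies the promise is not compressed at all by any compressor of size $n+m-O(\log\ell)$.

If the decompressor may output a list of $L$ strings, for fixed $L$, the constant $2/3$ becomes exactly $(L+1)/(2L+1)$. Suppose instead that the compressor may offer $r\le n$ candidates, one of which must work for each $y$, and that the decompressor gets logarithmically many help bits. Then, for $m$ above a constant multiple of $\log n$, the best length is $m+n/(2r)$ up to a logarithmic term.
\end{abstract}

\section{Introduction}

The conditional Kolmogorov complexity $C(x|y)$ is the length of the shortest program that turns $y$ into $x$. It measures how much we must send to a receiver who has $y$ and wants $x$. See Li and Vit\'anyi~\cite{LV} for background.

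Fenner and Fortnow~\cite{FF} studied the sender's side of the unconditional problem. They showed that a compressor of size $m+O(1)$ can find a shortest program for every $x$ with $C(x)\le m$, and that a noticeably smaller compressor cannot. Their first open question asks for a conditional analogue, particularly when the compressor has no access to $y$.

What should we require of such a compressor? A program that yields $x$ from every $y$ gains nothing from $y$, so we need a promise. We use the conditional form of the one in~\cite{FF}. Call a string $y$ of length $n$ a \emph{hint} for $x$ if $C(x|y)\le m$. The compressor sees only $x$, and its output must yield $x$ from whichever hint the receiver holds.

There are reasons to hope that about $m$ bits suffice. Slepian and Wolf~\cite{SW} showed that for memoryless sources, with vanishing error, the sender loses nothing in rate by not seeing $y$. Muchnik~\cite{Mu02} proved a counterpart for individual strings, in which one code of length $m+O(\log|x|)$ serves any polynomially many hints (see also~\cite{MS,MRS}). Bauwens and Zimand~\cite{BZ}, following Zimand~\cite{Zi}, gave a randomized compressor with output length $m+O(\log(|x|/\varepsilon))$ that fails on each hint with probability at most $\varepsilon$.

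Some loss is known to occur when every hint must be served. Muchnik~\cite{Mu11} observed that for a random $x$ of length $\ell$, a program producing $x$ from every $y$ of length at most $2\ell$ with $C(x|y)<\ell/2$ needs $\ell-O(\log \ell)$ bits. Other lower bounds restrict the sender: those of Bauwens and Zimand~\cite[Proposition~1.4]{BZ} concern a single algorithm for all lengths, and that of Buhrman, Klauck, Vereshchagin and Vit\'anyi~\cite[Theorem~8]{BKVV} concerns protocols of small complexity. To our knowledge, the worst-case loss for an unrestricted sender has not been determined.

We show that the loss is two thirds of the length of the hint, to within an additive constant. We also find the compressor size needed to reach this bound, and the exact coefficient under two relaxations of the problem.

The classical theory of zero-error coding does not predict the number $2/3$. Following Witsenhausen~\cite{Wi}, join two strings when they share a hint. This graph has at most $2^{n+2m+1}$ edges, so it can be colored with $2^{m+n/2+O(1)}$ colors, and the color of $x$ determines $x$ given any hint. Thus $m+n/2+O(1)$ bits would suffice if the receiver knew the coloring. Similarly, Buhrman et al.~\cite[Lemma~1]{BKVV} reach $m-\log L+(n+m)/L+O(1)$ with lists of size $L$ by giving \emph{both} parties $n+m$ bits of advice. In the model of Fenner and Fortnow only the compressor has advice, and the decompressor is the fixed universal machine. Our lower bounds show that this difference costs a number of bits linear in $n$.

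\subsection{Main Results}

A \emph{code} for $x$ is a program that outputs $x$ on every hint for $x$. An \emph{$L$-code} is a program that, on every hint, enumerates at most $L$ strings, one of which is $x$. An \emph{oblivious compression function} maps each $x$ to a code for $x$, or to an $L$-code if we specify list size $L$. These notions depend on $n$ and $m$; Section~\ref{prelimsec} has the formal definitions.

Below, $k$ is a large constant depending only on the universal machine, and $k_L=k(C(L)+1)$. So $k_L$ is a constant for fixed $L$ and is $O(\log (2L))$ in general.

We begin with the upper bound. It does not depend on the length of $x$.

\begin{theorem}\label{upperthm}
For all $n$, $m$ and $1\le L\le 2^m$, there is an oblivious compression function $q$ with list size $L$ such that
\begin{enumerate}
\item $|q|\le n+m+k\log(n+2)+k_L$, and
\item $|q(x)|\le m-\log L+\frac{L+1}{2L+1}\,n+k_L$ for all strings $x$.
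\end{enumerate}
\end{theorem}

No increase in the size of the compressor improves this, because shorter codes need not exist.

\begin{theorem}\label{lowerthm}
For all $L\ge1$, $n\ge 14$ and $m\ge \log L+k_L$, there is a string $x$ such that
\begin{enumerate}
\item $|x|\le m+\frac{L+1}{2L+1}\,n$, and
\item every $L$-code for $x$ has length at least $m-\log L+\frac{L+1}{2L+1}\,n-k_L$.
\end{enumerate}
\end{theorem}

Write $E(x)$ for the length of the shortest code for $x$. Taking $L=1$ gives our central result.

\begin{corollary}\label{maincor}
For all $n$ and $m$ above a fixed constant,
\[ \max_x E(x)=m+\tfrac23\,n\pm O(1). \]
\end{corollary}

The proofs also give the worst case at each level of complexity. It peaks at $C(x)=m+2n/3$ and falls back to $m$ as $C(x)$ approaches $n+m$.

\begin{corollary}\label{profilecor}
Let $n\ge14$ and $m\ge k\log n$. Every $x$ that has a hint satisfies
\[ E(x)\le\min\{\,C(x),\ m+2(n+m-C(x))\,\}+O(\log(n+m)). \]
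For every $j$ with $m\le j\le n+m$, some such $x$ with $C(x)=j\pm O(\log(n+m))$ attains this bound to within $O(\log(n+m))$.
\end{corollary}

The size of the compressor in Theorem~\ref{upperthm} is essentially optimal for $L=1$. As in~\cite{FF}, a single string defeats all smaller compressors, even those that only have to work at one length.

\begin{theorem}\label{sizethm}
For all $n$, all $\ell\ge2$ and all $m\ge k\log\ell$, there is a string $x$ such that
\begin{enumerate}
\item $|x|=\ell$ and $x$ has a hint, and
\item $|q(x)|\ge\ell$ for every oblivious compression function $q$ for length $\ell$ with $|q|\le n+m-k\log\ell$.
\end{enumerate}
\end{theorem}

Section~\ref{proofsec} proves these results. Section~\ref{candsec} treats compressors that offer several candidates.

\section{Preliminaries}
\label{prelimsec}

Strings are binary, logarithms have base $2$, and $\tuple{\cdot,\cdot}$ is a computable pairing function. Fix a universal machine $U$ such that for each partial computable $V$ there is a string $v$ with $U(vp,y)=V(p,y)$ for all $p$ and $y$. We abbreviate $U(p,y)$ as $p(y)$ and $U(p,\tuple{y,i})$ as $p(y,i)$. Then $C(x|y)$ is the least $|p|$ with $p(y)=x$, and $C(x)$ is the case of empty $y$.

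\begin{definition}\rm
Fix $n$ and $m$. A \emph{hint} for $x$ is a string $y$ of length $n$ with $C(x|y)\le m$. A program $p$ is a \emph{code} for $x$ if $p(y)=x$ for every hint $y$ for $x$. It is an \emph{$L$-code} for $x$ if for every hint $y$ for $x$ there is an $i\in\{1,\ldots,L\}$ with $p(y,i)=x$.

An \emph{oblivious compression function for length $\ell$} is a program $q$ that halts on every $x$ of length $\ell$ and outputs a code for $x$. If this holds for all $\ell$ we omit the length. For \emph{list size $L$}, replace codes by $L$-codes.
\end{definition}

A code may do anything on strings that are not hints. Codes and $1$-codes can be converted into each other by adding a fixed prefix.

The pairs $(x,y)$ in which $y$ is a hint for $x$ can be enumerated, given $n$ and $m$. We fix such an enumeration without repetitions. Each $y$ occurs in fewer than $2^{m+1}$ pairs.

Our lower bounds use the game technique of Kolmogorov complexity (see~\cite{MMSV}). An algorithm watches all short programs and creates hints that spoil them. The next lemma is the standard step that lets it do so.

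\begin{lemma}\label{declarelem}
For every algorithm $A$ there is an integer $c\ge 1$ with the following property. Suppose that on input $(n,a,\pi)$ the algorithm enumerates pairs $(x,y)$ with $|y|=n$, and that each $y$ occurs in at most $2^a$ of them. Then every such pair has $C(x|y)\le a+c(C(\pi)+1)$.
\end{lemma}

{\bf Proof:} Write a shortest program for $\pi$ in self-delimiting form. Follow it by exactly $a$ bits giving the position of $x$ among the strings paired with $y$. From this description and $y$ we recover $\pi$, $a$ and $n$, and we run $A$ to find $x$. \qed

We always take $a=m-c(C(\pi)+1)$, so that each enumerated $y$ is a hint for its $x$. There is no circularity, since $A$ is given $a$ and never uses $m$ or $c$. When $A$ enumerates $(x,y)$, we say that it \emph{declares} $y$ a hint for $x$.

Let $y_1,y_2,\ldots$ be the strings of length $n$ in order. We say that $A$ \emph{issues} sets $S_1,S_2,\ldots$ if it declares $y_i$ a hint for each member of $S_i$. It may issue up to $2^n$ sets of size at most $2^a$.

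\section{Proof of the Main Results}
\label{proofsec}

We first outline the case of $L=1$ and constant $m$, ignoring constant factors. View strings as vertices, hints as edges that arrive one at a time, and codes as colors. A vertex may change color, but a program cannot retract an output, so an old color stays unavailable to the neighbors the vertex had when it held that color.

If each vertex has at most $D$ edges and changes color at most $D$ times, then $D^2$ colors suffice. The $2^n/D$ vertices of larger degree can have private colors. The two costs balance at $2^{2n/3}$.

Against $M$ colors, an adversary first arranges $2M$ vertices in cliques of size $D$. This takes $MD$ edges and leaves only $M^2/D$ pairs of a vertex and a color that can ever be used. Each further edge between equally colored vertices destroys one pair. For $D=\sqrt M$ the adversary wins with $M^{3/2}$ edges. Joining equally colored vertices is a familiar move in dynamic and streaming graph coloring~\cite{BCK,CGS}.

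\bigskip

{\bf Proof of Theorem~\ref{upperthm}}:

Let $K=2^{m+1}$ and $u=2^{n/(2L+1)}$, so that $2^n=u^{2L+1}$. Put
\[ D=2^{\lceil L\log u\rceil},\qquad b=m+5+\lceil (L+1)\log u\rceil-\lfloor\log L\rfloor,\qquad M=2^b. \]
Then $u^L\le D\le 2u^L$ and $LM\ge16Ku^{L+1}$.

We fill a table with a row for each $y$ of length $n$ and a column for each of $M$ \emph{colors}. A cell holds a list of at most $L$ entries, repetitions allowed, and is \emph{full} when it has $L$ of them. Some strings will be \emph{retired}.

Run the enumeration of hints. When a new hint appears for a string $x$ that is not retired, let $H$ be the set of all hints for $x$ seen so far. Call a color $\gamma$ \emph{free} if no cell $(y,\gamma)$ with $y\in H$ is full.
\begin{itemize}
\item If $|H|>D$, or if fewer than $M/2$ colors are free, retire $x$.
\item Otherwise choose a free color $\gamma$ by the rule below, and append $x$ to the cell $(y,\gamma)$ for every $y\in H$.
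\end{itemize}
Each string is given a color at most $D$ times. So each row receives at most $T=KD$ entries.

We choose colors by the method of conditional expectations~\cite{ES}. Let $R(y)$ be $T$ minus the number of entries in row $y$, and let $j(y,\gamma)$ be $L$ minus the number of entries in cell $(y,\gamma)$. With $\theta=2/M$, define
\[ \Phi=\sum_{y,\gamma}\binom{R(y)}{j(y,\gamma)}\theta^{\,j(y,\gamma)}. \]
The rule is to take the first free color that does not increase $\Phi$.

To see that there is one, pick a free color uniformly at random. Each color has probability at most $\theta$. Rows outside $H$ do not change, and a full cell contributes $1$ both before and after the step. Any other cell has $R\ge1$ and $j\ge1$, and its expected contribution after the step is at most
\[ \binom{R-1}{j}\theta^j+\theta\binom{R-1}{j-1}\theta^{j-1}=\binom Rj\theta^j. \]
So $\Phi$ does not increase in expectation, and the rule is well defined.

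The number of full cells is therefore always at most the initial value of $\Phi$, which is
\[ 2^nM\binom TL\theta^L\le 2^nM\left(\frac{2eKD}{LM}\right)^L\le 2^nMu^{-L}=Mu^{L+1}. \]

Now we count the retired strings. At most $K2^n/D\le Ku^{L+1}$ strings have more than $D$ hints. Every other retired string has more than $M/2$ full cells in the rows of its hints. Each row is a hint for fewer than $K$ strings, so there are at most $K\cdot Mu^{L+1}/(M/2)=2Ku^{L+1}$ of these. In total at most $3Ku^{L+1}\le LM$ strings retire. Split them, in order of retirement, into at most $M$ \emph{batches} of $L$ strings, the last possibly incomplete.

Fix a string $x$ that has a hint.

{\bf Case 1:} $x$ never retires. Let $\gamma$ be its last color. Then $x$ lies in the cell $(y,\gamma)$ for every hint $y$ for $x$. We send $\gamma$.

{\bf Case 2:} $x$ retires. We send the number of its batch.

The code consists of a fixed prefix, a self-delimiting program for $L$, one bit for the case, and the $b$-bit number being sent. On input $(y,i)$ it reads $n$ from $|y|$, reads $b$ from its own length, and computes $m$. It then runs the construction until the $i$th entry of the indicated cell or batch appears, and outputs that entry. This is an $L$-code of length $b+O(C(L)+1)$.

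The compressor $q$ contains $n$ and $L$ in self-delimiting form, followed by the total number of pairs in the enumeration, written in exactly $n+m+1$ bits. So it can recover $m$, run the construction to its end, and output the code for $x$. If $x$ has no hint, it outputs the empty string. \qed

\bigskip

{\bf Proof of Theorem~\ref{lowerthm}}:

We use Lemma~\ref{declarelem} with $\pi=L$. Let $K=2^a$. For $k$ large enough, the hypothesis on $m$ gives $K\ge2L$. Again let $u=2^{n/(2L+1)}$. Since $n\ge14$, we have $u^L\ge2^{n/3}\ge2$ and $u^{L+1}\ge2^{n/2}\ge128$. Put
\[ B=\left\lfloor\frac K{2L}\right\rfloor,\quad g=\max\left\{1,\left\lfloor\frac u3\right\rfloor\right\},\quad G=\left\lfloor\frac{u^L}2\right\rfloor,\quad b=\left\lfloor\log\frac{Bu^{L+1}}{96}\right\rfloor. \]
Then $B\ge K/(4L)$, \ $u/6\le g\le u$ and $G\ge u^L/4$.

Call a program \emph{short} if its length is less than $b$. There are fewer than $M=2^b$ short programs. Say that $p$ \emph{names} $x$ on $y$ if $p(y,i)=x$ for some $i\in\{1,\ldots,L\}$. This relation is enumerable, and $p$ names at most $L$ strings on each $y$.

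Take a set $X$ of strings divided into $G$ \emph{groups}, where each group consists of $g(L+1)$ \emph{blocks} of $B$ strings. Then
\[ LBu^{L+1}/24\le|X|\le Ku^{L+1}/2. \]
So we may let $X$ consist of the first strings of length $\lfloor a+(L+1)\log u\rfloor$, which will give item~1.

{\bf Phase 1.} For each group and each choice of $L+1$ of its blocks, issue the union of those blocks.

These sets have size $(L+1)B\le K$. The number of them in one group is $\binom{g(L+1)}{L+1}$. This is $1$ if $g=1$, and otherwise is at most $(eg)^{L+1}\le u^{L+1}$. So Phase~1 issues at most $Gu^{L+1}\le2^{n-1}$ sets. Any $L+1$ strings from the same group now lie together in an issued set.

{\bf Phase 2.} Repeat the following round.
\begin{itemize}
\item Wait until, for every $x\in X$, we have found a short program $p_x$ that names $x$ on $y_i$ for every set $S_i\ni x$ issued so far.
\item Choose $B$ disjoint \emph{bundles}, each consisting of $2L$ strings with the same $p_x$. Issue their union.
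\end{itemize}
The union has size $2LB\le K$. The bundles exist: forming them greedily leaves fewer than $2L$ strings over for each short program, so we get at least
\[ \frac{|X|}{2L}-M\ge\frac{Bu^{L+1}}{48}-\frac{Bu^{L+1}}{96}\ge B \]
of them.

We bound the number of rounds that can be completed. Call a pair $(x,p)$ \emph{used} in a round if $p_x=p$ in that round. Over all rounds, a given $p$ is used with at most $L$ strings from any one group. Otherwise $L+1$ of them would lie in a set $S_i$ from Phase~1, and $p$ would name them all on $y_i$. So at most $MGL$ distinct pairs are ever used.

Consider a round that issues $S_i$, and one of its bundles, with program $p$. At least $L$ of the $2L$ strings $x$ in the bundle are never named by $p$ on $y_i$. For these $x$, the pair $(x,p)$ cannot be used in any later round. So each round is the last use of at least $LB$ pairs, and the number of completed rounds is at most
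\[ \frac{MGL}{LB}\le\frac{u^{L+1}}{96}\cdot\frac{u^L}2=\frac{2^n}{192}. \]

Hence the algorithm never exhausts its $2^n$ sets, and in some round it waits forever. Since $X$ is finite, there is an $x\in X$ that no short program names on all of its declared hints. Every $L$-code for this $x$ has length at least
\[ b\ge a-\log L+\frac{L+1}{2L+1}\,n-10. \]
Since $a=m-c(C(L)+1)$, item~2 follows. \qed

The choice of the strings in $X$ plays no role in the argument. In particular, when $L=1$ and $m\le n/3$ we may take them to have length $n$. So in that range the bound $m+2n/3-O(1)$ holds even with $|x|=|y|$.

\bigskip

{\bf Proof of Corollary~\ref{profilecor}}:

Clearly $E(x)\le C(x)+O(1)$. For the other bound, choose $d$ so that $x$ has more than $2^{d-1}$ and at most $2^d$ hints. At most $2^{n+m+2-d}$ strings have more than $2^{d-1}$ hints, and we can enumerate them. Hence $d\le n+m-C(x)+O(\log(n+m))$.

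Run the table construction from Theorem~\ref{upperthm} with $L=1$, $K=2^{m+1}$, $D=2^d$ and $M=2KD^2$. Any $D$ rows contain at most $KD^2=M/2$ entries, so $x$ never retires. Its last color, together with $m$ and $d$, gives a code of length $m+2d+O(\log(n+m))$.

For tightness, take $n'$ with $14\le n'\le n$. For each string $z$ of length $n-n'$, run a copy of the algorithm from Theorem~\ref{lowerthm} with $L=1$ and with $n'$ in place of $n$, prefixing $z$ to all its hints and to all strings of $X$. Apply Lemma~\ref{declarelem} with $\pi=n'$ to these copies running in parallel.

For each $z$ we get a string $x=zx'$ that has a hint, with $|x'|\le m+2n'/3$. Any program producing $x$ from all its hints that begin with $z$ has length at least $m+2n'/3-O(\log n)$. This lower bound applies to $E(x)$. It also applies to $C(x'|z)$, because $z$ can be read from such a hint given $n'$. By symmetry of information~\cite{LV},
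\[ C(x)=C(z)+m+2n'/3\pm O(\log(n+m)). \]
Up to logarithmic terms, $z=0^{n-n'}$ gives $C(x)=m+2n'/3$, and an incompressible $z$ gives $C(x)=n+m-n'/3$. In both cases the upper bound equals $m+2n'/3$. As $n'$ varies, these values of $C(x)$ cover the range from $m$ to $n+m$. \qed

\bigskip

{\bf Proof of Theorem~\ref{sizethm}}:

As in~\cite[Theorem~8]{BKVV}, we attack two strings with the same compressed form by giving them a common hint. Here we must do this for all small compressors together, without knowing which are correct.

Use Lemma~\ref{declarelem} with $\pi=\ell$, and let $s=n+a-4$. For $k$ large enough, $a\ge4$ and $s\ge n+m-k\log\ell$. Run all programs $q$ with $|q|\le s$ on all strings of length $\ell$. \emph{Activate} $q$ when it has halted on all of them.

A \emph{conflict} consists of active programs $q,q'$, possibly equal, and strings $x\ne x'$ of length $\ell$ with $q(x)=q'(x')$. Call this common value $p$. We resolve the conflict as follows.
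\begin{itemize}
\item Declare one string $y$ a hint for both $x$ and $x'$, and deactivate $q$ and $q'$.
\item If $q\ne q'$, run $p(y)$ in the background. Should it output $x$, activate $q$ again. Should it output $x'$, activate $q'$ again.
\end{itemize}

At the start and after each activation, resolve conflicts until none remain. At that point each string shorter than $\ell$ is the output of active programs on at most one input of length $\ell$. There are only $2^\ell-1$ such strings, so some $x$ of length $\ell$ has $|q(x)|\ge\ell$ for all active $q$. Make the first such $x$ the \emph{candidate}, and declare a hint for it.

There are fewer than $2^{s+1}$ programs. Each conflict removes at least one of them forever and causes at most one later activation. So there are at most $3\cdot2^{s+1}\le2^{n+a-1}$ conflicts and choices of a candidate in all. Each of these events declares one hint for at most two strings. We use each $y$ for $2^{a-1}$ consecutive events, which meets the condition of Lemma~\ref{declarelem}.

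Let $q$ be an oblivious compression function for length $\ell$ with $|q|\le s$. It is eventually activated. Suppose it takes part in a conflict with its value $p=q(x)$. The declared $y$ is a hint for $x$, so $p(y)=x$. The other program cannot also be $q$, since then $p(y)=x'$ as well. So $q$ is activated again after each of its conflicts, and it belongs to the final active set. The last candidate was chosen for that set, and is the required string. \qed

Letting the compressor see $y$ does not lower this threshold, if one compressor must serve all $y$. The following counting argument is like that of~\cite[Theorem~6]{BKVV}. Enumerate the programs $q$ with $|q|<n+a$ such that $U(q(x,y),y)=x$ whenever $|x|=\ell$ and $|y|=n$. Each time one appears, take a $y$ used fewer than $2^a$ times. Declare it a hint for an $x$ of length $\ell$ on which all programs found so far have $|q(x,y)|\ge\ell$. Such an $x$ exists because $q(x,y)$ and $y$ determine $x$. The last pair defeats all of these programs.

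\section{Compression with Several Candidates}
\label{candsec}

Muchnik's theorem allows help bits on both sides. Help for the decompressor amounts to a list of outputs, and Theorem~\ref{lowerthm} shows that a term $n/2$ survives it. Help for the compressor amounts to a list of candidate codes, where the right candidate may depend on $y$. In this section we determine the trade-off when both are allowed.

\begin{definition}\rm
An \emph{$(r,h)$-code} for $x$ is a list of strings $p_1,\ldots,p_r$ such that for every hint $y$ for $x$, some $j$ satisfies $C(x|\tuple{p_j,y})\le h$. Its \emph{length} is $\max_j|p_j|$.
\end{definition}

\begin{theorem}\label{candthm}
Let $n\ge2$, \ $1\le r\le n$, and $k\log(n+m)\le h\le m-k\log(n+m)$.
\begin{enumerate}
\item A total program of size $n+m+O(\log(n+m))$ maps every $x$ to an $(r,h)$-code for $x$ of length at most $m-h+\frac n{2r}+O(\log(n+m))$.
\item For some $x$, every $(r,h)$-code has length at least $m-h+\frac n{2r}-O(\log(n+m))$.
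\end{enumerate}
The implied constants depend only on $U$.
\end{theorem}

With $r=2^\rho$, item~2 applies to a compressor of any size that uses $\rho$ random bits and succeeds with positive probability on each hint.

\medskip

{\bf Proof of item 1:}

Let $K=2^{m+1}$ and $d=2^{\lceil n/(2r)\rceil}$, and let $M$ be the least power of two with $M\ge8Krd$. As hints are enumerated, we fill two tables, each with a row for every $y$ and a column for each of $M$ colors. Cells now have no fixed capacity. A string becomes \emph{heavy} when its $d^r$-th hint appears. There are at most $K2^n/d^r\le Kd^r$ heavy strings.

The first table handles strings that are not heavy, using the logarithmic method of Bentley and Saxe~\cite{BS}. Suppose the $t$th hint for $x$ appears, with $t<d^r$. Let the lowest nonzero digit of $t$ in base $d$ be $\delta$, in position $j$. Choose one color, and append $x$ in that column to the rows of its $\delta d^j$ most recent hints.

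If $x$ ends with $t<d^r$ hints, the steps corresponding to the nonzero digits of $t$ cover all of them. So at most $r$ colors serve $x$. Each hint for $x$ takes part in at most $d-1$ steps for each position $j$. Hence a row receives at most $Krd\le M$ entries.

Let $f(y,\gamma)$ be the number of entries in a cell and $f(y)$ the number in its row. At each step we choose the first color that does not increase
\[ \Psi=\sum_{y,\gamma}2^{f(y,\gamma)}(1+1/M)^{M-f(y)}. \]
There is one, since a uniformly random color leaves $\Psi$ unchanged in expectation. Initially $\Psi\le e2^nM$. So no cell ever has more than $n+\log M+2$ entries.

The second table handles heavy strings by on-line matching in a random graph, as in~\cite{Mu02,MRS}. Let $\lambda=\log M+2$. We need a sequence of $Kd^r$ tuples, each of $r$ colors, such that
\begin{quote}
$(*)$ for every set $T$ of at most $K$ colors, at most $\lambda|T|$ tuples of the sequence have all their colors in $T$.
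\end{quote}
Choose all colors independently and uniformly. For a set $T$ of size $t$ with $1\le t\le K$, the expected number of tuples inside $T$ is
\[ Kd^r(t/M)^r\le K\bigl(t/(8K)\bigr)^r\le t/8. \]
The probability of at least $\lambda t$ such tuples is at most $(e/(8\lambda))^{\lambda t}\le2^{-\lambda t}$. Since $\sum_{t\ge1}M^t2^{-\lambda t}=1/3$, a sequence satisfying $(*)$ exists. We find the first one by exhaustive search and give its $i$th tuple to the $i$th heavy string.

Once $x$ is heavy and $y$ has appeared as a hint for it, append $x$ to a least occupied cell of row $y$ among the colors in its tuple. We bound the cell sizes by layered induction~\cite{ABKU}. Fix a row, and for $j\ge1$ let $T_j$ be the set of colors whose cells end with at least $2\lambda j$ entries. The row has fewer than $K$ entries, all distinct, so $|T_1|<K$.

Each cell of $T_{j+1}$ received $2\lambda$ strings at times when it already had at least $2\lambda j$ entries. The tuples of those strings lie inside $T_j$. By $(*)$ we get $2\lambda|T_{j+1}|\le\lambda|T_j|$. So $T_{m+2}$ is empty, and every cell has fewer than $2\lambda(m+2)$ entries.

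Thus every $x$ has $r$ colors such that, for each hint $y$, it lies in a cell of row $y$ with one of those colors. All cells have size polynomial in $n+m$. Given the color and $y$, we describe $x$ by $m$, $r$, the choice of table, and its position in the cell. In self-delimiting form this takes at most $h_0=O(\log(n+m))$ bits, and $h_0\le h$ for $k$ large enough.

Finally, delete the last $h-h_0$ bits of each color and supply them as part of that description. The result is an $(r,h)$-code of length $\log M-h+h_0$, as required. The compressor stores $n$, $m$, $r$, $h$ and the number of pairs in the enumeration, and runs the construction to its end. \qed

\bigskip

{\bf Proof of item 2:}

Use Lemma~\ref{declarelem} with $\pi=\tuple{r,h}$, so that $a=m-O(\log(n+m))$. Let $K=2^a$ and $L=2^{h+1}$. For $k$ large enough, $K\ge2Lr$. Now say that $p$ \emph{names} $x$ on $y$ if $C(x|\tuple{p,y})\le h$. Again this relation is enumerable, and $p$ names at most $L$ strings on each $y$.

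If $n/(2r)<3$, issue a single set of $K$ strings. The strings $p$ of length less than $a-h-1$ together name fewer than $K$ strings on $y_1$, which proves the bound. So assume $n/(2r)\ge3$, and put
\[ w=\left\lfloor 2^{n/(2r)}/4\right\rfloor\ge2,\qquad B=\left\lfloor K/(2Lr)\right\rfloor,\qquad b=\lfloor\log(wB)\rfloor. \]
The \emph{colors} are the strings of length less than $b$. Divide them into $w$ blocks of at most $B$ colors each. Let $X$ be the set of the first $2Kw^r$ strings.

Each issued set $S_i$ will have a \emph{level} $j\le r$, and will attach to each of its members $x$ a sequence $\sigma_i(x)$ of $j$ colors. The algorithm repeats the following round.
\begin{enumerate}
\item Wait until each $x\in X$ has a set $P_x$ of at most $r$ colors such that, for every issued $S_i\ni x$, some color in $P_x$ has been seen to name $x$ on $y_i$.
\item For each $x$, build a sequence $\sigma$, starting from the empty one. Look for the first issued $S_i\ni x$ such that $\sigma_i(x)=\sigma$ and no color of $\sigma$ has been seen to name $x$ on $y_i$. If there is one, append to $\sigma$ a color of $P_x$ that has been seen to name $x$ on $y_i$, and look again. If there is none, stop and call the result $\sigma(x)$.
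\item The \emph{type} of $x$ is the sequence of blocks containing the colors of $\sigma(x)$. Choose $K$ strings of the same type and issue them as the next set $S_i$, with $\sigma_i(x)=\sigma(x)$.
\end{enumerate}
In step~2, each appended color lies in $P_x$ and is not already in $\sigma$. So $\sigma(x)$ has length at most $r$. There are at most $\sum_{j\le r}w^j\le2w^r$ types, so step~3 is possible.

Call $(x,\sigma_i(x))$, for $x\in S_i$, a \emph{node} of $S_i$. The nodes of $S_i$ involve at most $rB$ colors. These colors ever name at most $rBL\le K/2$ strings on $y_i$. So for at least $K/2$ members $x$ of $S_i$, no color of $\sigma_i(x)$ ever names $x$ on $y_i$. For such an $x$, step~2 never again stops at $\sigma_i(x)$. Thus each issued set has at least $K/2$ nodes that belong to no later set.

Let $N_j$ be the number of sets of level $j$ issued up to any given time. There are at most $|X|$ nodes of level $0$, so $N_0\le2|X|/K=4w^r$. For $j\ge1$, a node of level $j$ is determined by a set $S_i$ of level $j-1$, a color $p$, and a string $x\in S_i$ that $p$ names on $y_i$: its sequence is $\sigma_i(x)$ followed by $p$. Therefore
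\[ N_j\cdot K/2\le N_{j-1}\cdot wB\cdot L\le N_{j-1}\cdot wK/2. \]
It follows that
\[ \sum_{j=0}^rN_j\le4w^r\sum_{j=0}^rw^j\le8w^{2r}\le2^{n-1}. \]

So the algorithm never exhausts its sets, and eventually waits forever in step~1. For some $x\in X$, no $r$ colors serve all of its declared hints. Every $(r,h)$-code for this $x$ has length at least
\[ b\ge a-h+\frac n{2r}-\log r-7, \]
which is $m-h+n/(2r)-O(\log(n+m))$. \qed

\section{Future Directions}

Theorem~\ref{candthm} gives the decompressor at least logarithmically many help bits. What is the best length for $r$ candidates when one of them must output $x$ with no help? For $r=1$, removing the help raises the coefficient of $n$ from $1/2$ to $2/3$. We do not know the coefficient for $r=2$.

Our compressors receive nothing from the holder of $y$. If the receiver may speak first, what is the trade-off among the two message lengths and the size of the sender's program?

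Finally, our lower bounds rely on the decompressor never knowing that the last hint has appeared. If hints are defined with a computable time bound, a slow decompressor can compute the coloring from the introduction and reach about $m+n/2$. It is open whether $2/3$ returns, under a plausible hardness assumption, when the decompressor has time to search all $m$-bit programs but not all $n$-bit hints.

\end{document}
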